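# Fitting Local Statistics by Simulation for Multiscale Inference About a Regression Function, With Sharp Detection Boundaries

Claude

*Autonomous unpublished manuscript*

The block criterion of Rufibach and Walther calibrates a multiscale statistic by a general rule. The choice of the local statistic, and with it optimality, still has to be settled separately for each error distribution. We replace this second step by a general rule as well, for the problem of finding local increases of a regression function from independent observations. The local statistics are fitted to shifted copies of a small pilot sample, and the resulting statements have finite sample simultaneous confidence level $1-\alpha$.

A feature occupying $m$ of $n$ observations is found once its Kullback–Leibler distance from the null hypothesis exceeds $\log(n/(\alpha m))$, up to a factor $1+\epsilon$ and an additive constant. In the worst case over the location and the remaining data, no procedure with the same guarantee does better, even if it knows the error distribution. We prove this for features of any shape that satisfy a Hellinger growth condition, and for balanced jumps under arbitrary errors. The condition covers pronounced increases of moderate size, uniformly over all log-concave error laws, and also under each law with finite Fisher information and each gamma, Weibull, beta, or Pareto law. We show that it cannot be dropped, even for linear trends, and that no rank procedure has the same optimality property.

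Key Words: Adaptive test; Block criterion; Detection boundary; Nonregular model; Stochastic order.

## 1. INTRODUCTION

Multiscale tests answer qualitative questions about a curve by examining stretches of data of all lengths and attaching one confidence level to all findings. Dümbgen and Spokoiny (2001) showed in the white noise model that such tests can attain the exact detection boundary, and Dümbgen and Walther (2008) did so for increases of a density. Both results rest on a correction term derived for the statistic at hand. Rufibach and Walther (2010) replaced this derivation by the block criterion, which groups intervals by length and gives the $l$th group a significance level of order $l^{-2}$. They proved its optimality for densities and studied it by simulation for hazard rates and for the local rank tests of Dümbgen (2002).

The last example shows what is still missing from this program. Let $Y_i=f(x_i)+\xi_i$, where $x_1<\dots<x_n$ and the errors are iid with law $G$. Under normal errors, a linear rise over $m$ observations becomes detectable at a height of order $\sqrt{\log(n/m)/m}$. Under uniform errors the order is $\log(n/m)/m$, and a quite different statistic is needed. No calibration makes up for the wrong statistic, and since $G$ is unknown, the analyst cannot tell which case to work out. We ask whether the statistic itself can be produced by a general rule, without loss in the leading constant.

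Let $Y_1,\dots,Y_n$ be independent with arbitrary laws $P_1,\dots,P_n$, and write $P\succeq Q$ if $P$ is stochastically at least as large as $Q$. An interval $I$ of indices is *null* if $P_i\succeq P_j$ for all $i<j$ in $I$. In the regression model this means that $f(x_i)$ is nonincreasing on $I$. A procedure reports a collection of intervals. It is *valid* at level $\alpha\in(0,1)$ if

$$\mathbb P(\text{some reported interval is null})\le\alpha\quad\text{for all }P_1,\dots,P_n.\tag{1.1}$$

For continuous laws, local rank tests with monotone scores have this property, as one sees by writing each $Y_i$ as a quantile transform of a uniform variable.

We construct one valid procedure whose detection boundary matches that of the best valid procedure tailored to $G$ and to the shape of the signal. The result is nonasymptotic. It holds for every shape under the growth condition (2.2) below, and for balanced jumps with no condition on $G$.

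The closest multiscale results are those of Dümbgen (2002), Rohde (2008), and Arias-Castro et al. (2018). They fix the scores in advance, so their efficiency depends on how well these match a regular error law. Estimating scores from part of the sample is classical (Hájek 1962; Beran 1974), and Feng et al. (2024) estimate the best monotone score. That theory concerns a fixed law with finite information. Guarantees that are uniform over nonregular laws were obtained for estimating a center of symmetry. Compton and Valiant (2025) come within logarithmic factors of the optimum for centered mixtures of symmetric log-concave laws, and Wang and Gao (2026) come within constant factors for symmetric log-concave laws. Our results need no symmetry, have the exact leading constant, and hold simultaneously over locations and scales.

Section 2 defines the information in a feature. Section 3 constructs the local statistics, and Section 4 calibrates them and states the main theorem. Section 5 gives examples, and Section 6 gives two impossibility results. Conclusions and remarks follow in Sections 7 and 8. All proofs are in the Appendix.

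## 2. THE INFORMATION IN A LOCAL FEATURE

Write $G_t$ for $G$ shifted by $t$, $\mathrm{KL}$ for Kullback–Leibler divergence, and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For positive weights $\pi_1,\dots,\pi_K$ with sum one, put

$$J(P_1,\dots,P_K):=\inf_{Q_1\succeq\dots\succeq Q_K}\ \sum_k\pi_k\,\mathrm{KL}(P_k\|Q_k).$$

Weights are equal unless stated otherwise.

A *feature* consists of a law $G$ and numbers $f_1,\dots,f_m$. It *occurs on* an interval $I$ of $m$ indices if the observations there have laws $G_{f_1},\dots,G_{f_m}$. The laws outside $I$ are arbitrary. The *information* in the feature and its total variation are

$$\mathcal J:=m\,J(G_{f_1},\dots,G_{f_m}),\qquad \Theta:=\sum_i|f_{i+1}-f_i|.\tag{2.1}$$

Thus $\mathcal J$ is the Kullback–Leibler distance of the data on $I$ from the null hypothesis.

Let $A\ge1$. A feature is *$A$-tame* if

$$h^2(G,G_{s\Theta})\le A\,s^{1/A}\,\mathcal J/m\qquad\text{for }0<s\le1.\tag{2.2}$$

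This says that shifts much smaller than the feature carry a small share of its information. It does not require a density, finite Fisher information, or monotonicity of $f$.

A feature is an *$A$-balanced jump* if $f$ takes one value on the first $m_1$ indices and a larger value on the other $m_2=m-m_1$, where $m_1,m_2\ge m/A$. Here $G$ may be any law.

The local statistics come from a dual description of $J$. A *monotone score* is a vector $u=(u_1,\dots,u_K)$ of nonnegative functions on $\mathbb R$ such that $\sum_k\pi_ku_k\equiv1$ and $\sum_{j>k}\pi_ju_j$ is nondecreasing for each $k$. One may think of $\pi_ku_k(y)$ as a forecast that the response $y$ came from position $k$, with larger responses pointing to later positions. Put

$$L(u;P_1,\dots,P_K):=\sum_k\pi_k\int\log u_k\,dP_k.$$

**Lemma 1.** *If $u$ is a monotone score and $Q_1\succeq\dots\succeq Q_K$, then $\sum_k\pi_k\int u_k\,dQ_k\le1$. Moreover, $J(P_1,\dots,P_K)$ is the supremum of $L(u;P_1,\dots,P_K)$ over all monotone scores.*

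This is an instance of the duality between information projections and growth-optimal e-values (Grünwald, de Heide, and Koolen 2024). Related e-values were given by Turner, Ly, and Grünwald (2024) for equality of several laws and by Arnold et al. (2026) for stochastic dominance.

## 3. FITTING THE LOCAL STATISTICS BY SIMULATION

The best score depends on the unknown $G$. We learn it by setting aside a few neighboring observations, adding artificial signals to them, and fitting a score to these simulated data.

Let $b\in\{1,2,4,\dots\}$ and let $M\ge4$ be an integer. Cut the indices into consecutive *cells* of length $Mb$. The first $b$ observations of a cell are its *pilot*, and the others are its *test part*. A *window* consists of $M$ consecutive cells.

A *design* for a window specifies ordered classes of test observations, one pilot, and an integer offset $o_k$ for each class. There are two kinds.

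* A *trend design* has $K=M$ classes, namely the test parts of the cells. It specifies the pilot of one cell, offsets $o_k\in\{-M,\dots,M\}$, and a multiplier $r\in\{1,1+1/M,\dots,M\}$.
* A *jump design* specifies cells $1<k_1<k_2<M$ and has $K=2$ classes: the test parts before cell $k_1$ and those after cell $k_2$. It uses either the pilot of cell $k_1$ with offsets $(0,1)$, or the pilot of cell $k_2$ with offsets $(-1,0)$.

Let $d_M$ be the number of designs. For a given design, let $N$ be the number of observations in its classes and $\pi_k\ge1/M$ the class proportions. Let $\mathcal U$ be the set of scores $(1-1/M)u+1/M$ with $u$ a monotone score. These are again monotone scores, with values in $[1/M,M]$. With $\hat H$ the empirical law of the pilot, define

$$\hat L_\tau(u):=L(u;\hat H_{\tau o_1},\dots,\hat H_{\tau o_K}),\qquad \hat J(\tau):=\max_{u\in\mathcal U}\hat L_\tau(u).$$

The size $\tau$ of the artificial signal has no natural unit. We therefore let it grow until the simulated information reaches a target. Table 1 gives the details.

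**Table 1.** The local statistics for one window and one design. The steps are carried out for each $j\ge1$ such that $N\hat J(\tau)\ge\mu_j:=(1+1/M)^j$ for some $\tau>0$.

| Step | Action |
|---|---|
| Fit (trend design) | Put $\tau_j=\inf\{\tau>0:N\hat J(\tau)\ge\mu_j\}$. Let $\hat u$ maximize $\hat L_{r\tau_j}$ over $\mathcal U$. |
| Fit (jump design) | Let $\hat u$ be a maximizing step score on the first range of $\tau$ where $N\hat J(\tau)\ge\mu_j$. |
| Evaluate | Put $S_j=\sum_k\sum_{i\in\text{class }k}\log\hat u_k(Y_i)$. |

For offsets $(0,1)$, a *step score* is one that is constant on each of the left-open, right-closed intervals into which the pilot values cut the line. Restricting to step scores does not change $\hat J$, because $u_2(y)$ can be raised to its value at the next pilot point, and to its supremum beyond the last one. For a step score, $\hat L_\tau$ is constant on each *range* $(d,d']$ between consecutive nonnegative differences of pilot values, the last range being unbounded. Offsets $(-1,0)$ are treated by reflection. This convention accommodates errors with atoms.

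## 4. THE BLOCK CRITERION AND ITS OPTIMALITY

The windows with the same $b$ form block $l=\lfloor\log_2(n/b)\rfloor$, which receives level $\alpha/(l(l+1))$. Since the scores differ between windows, we use the criterion in the Bonferroni form of Walther and Perry (2022). Let $\mathcal D(\alpha)$ be the collection of windows for which some design and some $j$ give

$$S_j>\log\frac{n\,l(l+1)}{\alpha\,b}+\log\{M(M+1)\,d_M\,j(j+1)\}.\tag{4.1}$$

**Theorem 1.** *For independent observations, $\mathcal D(\alpha)$ is valid at level $\alpha$ in the sense of (1.1), for every $n$.*

The main result identifies the detection boundary as $\mathcal J\approx\lambda$, where

$$\lambda:=\log\frac{n}{\alpha m}.$$

**Theorem 2.** *For every $A\ge1$ and $\epsilon\in(0,1)$ there is a constant $C=C(A,\epsilon)$ such that the following holds for all $n$ and $\alpha$, and for every feature of length $m\le n$ that is $A$-tame or an $A$-balanced jump.*

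*(a) If $\mathcal J\ge(1+\epsilon)\lambda+C$ and the feature occurs on $I$, then*

$$\mathbb P(\mathcal D(\alpha)\text{ contains a subinterval of }I)\ge1-\epsilon.$$

*(b) Suppose $\mathcal J\le(1-\epsilon)\lambda-C$, and take any procedure that is valid at level $\alpha$. Then there are an interval $I$ and laws outside $I$ such that, when the feature occurs on $I$, the procedure reports a subinterval of $I$ with probability at most $\alpha+\epsilon$.*

The procedure $\mathcal D(\alpha)$ does not involve $A$, $\epsilon$, $G$, or $f$, whereas the competitor in (b) may depend on all of them. The constant does not depend on $G$, so the error law may change with $n$. On small scales $\lambda\to\infty$, and the boundary is exact to first order. On large scales with $\alpha$ fixed, a bounded amount of information suffices, with no logarithmic charge for adaptation.

Simulation achieves this for the following reason. If a score is fitted to two real samples, its expected gain is estimated by differences of empirical tail probabilities, which are as noisy as the test itself. If it is fitted to a sample and its own shifted copy, those differences are empirical probabilities of short intervals, which are far more accurate. Lemma 2 makes this precise for every error law.

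The proof for jumps also covers any increase that is at least as large as a jump.

**Proposition 1.** *Let $G$ be arbitrary and $f$ nondecreasing. Suppose that the last $m_2$ values of $f$ exceed the first $m_1$ by at least $\theta>0$, where $m_1,m_2\ge m/A$. Then Theorem 2(a) holds with $\mathcal J$ replaced by the information in a jump of height $\theta$ between $m_1$ and $m_2$ observations.*

## 5. REGULAR AND NONREGULAR ERRORS

Let $R\ge2$ be an integer. A feature is *$R$-pronounced* if there are two sets of at least $m/R$ indices, the first entirely before the second, such that all values of $f$ on the second exceed all values on the first by at least $\Theta/R>0$. Linear increases are 4-pronounced. Bumps and shoulders that contain a substantial rise also qualify, for a suitable $R$.

**Proposition 2.** *An $R$-pronounced feature is $A$-tame in each of the following cases.*

*(i) $G$ has a log-concave density and $\mathcal J\le m/(2R)$. Here $A=4R^3$ for all such $G$.*

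*(ii) $G$ has finite Fisher information and $\Theta\le1$.*

*(iii) $G$ has a density with finitely many monotone pieces and $\Theta\le1$. In addition, there are $a,c_1,c_2>0$ such that for $t\le1$ every interval of length $t$ has mass at most $c_2t^a$, while the $t$-neighborhood of the lower or upper endpoint of the support has mass at least $c_1t^a$.*

*In (ii) and (iii), $A$ depends only on $G$ and $R$.*

Case (ii) includes the Cauchy and $t$ laws and finite normal mixtures. Cases (i) and (iii) together include all gamma, Weibull, beta, and Pareto laws.

If $G$ is log-concave and $f$ is nondecreasing, put $\bar G=m^{-1}\sum_iG_{f_i}$. By the monotone likelihood ratio property, $(dG_{f_i}/d\bar G)_i$ is a monotone score. Lemma 1 and the choice $Q_i=\bar G$ then give

$$\mathcal J=\sum_i\mathrm{KL}(G_{f_i}\|\bar G).\tag{5.1}$$

Table 2 lists elementary expansions of (5.1) for a linear increase. They are not used in the proofs. For the triangular law, the Fisher information outside a $\Theta$-neighborhood of the endpoints is about $2\log(1/\Theta)$. In the last two rows, each unit jump of the density contributes $\Theta\int_0^1x\log(1/x)\,dx=\Theta/4$.

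**Table 2.** Critical height of a linear increase when $\lambda\to\infty$ and $\lambda/m\to0$.

| Errors | $\mathcal J/m$ as $\Theta\to0$ | Critical $\Theta$ |
|---|---|---|
| Standard normal | $\Theta^2/24$ | $\sqrt{24\lambda/m}$ |
| Triangular on $[-1,1]$ | $\Theta^2\log(1/\Theta)/12$ | $\sqrt{24\lambda/(m\log(m/\lambda))}$ |
| Standard exponential | $\Theta/4$ | $4\lambda/m$ |
| Uniform on $[0,1]$ | $\Theta/2$ | $2\lambda/m$ |

The first row has the constant $\sqrt{24}$ known from the density problem. The single procedure $\mathcal D(\alpha)$ attains all four rows.

## 6. RANK TESTS AND THE LIMITS OF ADAPTATION

Theorem 2 covers every shape under (2.2), and balanced jumps under every law. The first part of the next theorem shows that every shape under every law is impossible. The second shows that no choice of scores, fixed or data dependent, lets a rank procedure satisfy Theorem 2(a).

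**Theorem 3.** *Let $\epsilon,B>0$. The following hold for all sufficiently large even $n$, with $I=\{1,\dots,n\}$.*

*(a) For every procedure valid at level $\alpha$ there are a law $G$ and a linear increase on $I$ with $\mathcal J\ge(\log n)/5$ for which the procedure reports something with probability at most $\alpha+\epsilon$. Yet a procedure tailored to this feature, valid at level $4n^{-1/4}$, reports $I$ with probability at least $1-\epsilon$.*

*(b) For every procedure that is valid at level $\alpha$ and uses only the ranks, there are a log-concave $G$ and a jump at the midpoint of $I$ with $\mathcal J\ge B$ for which the procedure reports something with probability at most $\alpha+\epsilon$.*

## 7. CONCLUSIONS

For local increases of a regression function, both the calibration and the local statistic can come from rules that make no reference to the error law. For tame features and balanced jumps, these rules attain the same first-order boundary as a valid procedure that knows the law and the shape. Regular and nonregular rates are then instances of the one equation $\mathcal J=\log(n/(\alpha m))$. Some restriction on gradual increases is unavoidable, and ranks alone do not suffice.

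## 8. COMPUTATIONAL DETAILS AND REMARKS

*Remark 1:* Each fit maximizes a concave function of finitely many variables under linear constraints, and $\hat J$ changes only where two simulated points cross. One may restrict $M$ to be at most $\log\log n$. The results persist with a larger $C$, because a large $\mathcal J$ forces a large $n$. The procedure then consists of polynomially many concave programs. It does not have the $O(n\log n)$ cost of the density algorithm of Rufibach and Walther (2010). We have not optimized the constants or studied performance at moderate $n$.

*Remark 2:* In general, Theorem 2(b) uses the full guarantee (1.1) and other laws outside $I$. For a tame nondecreasing feature with log-concave $G$, (5.1) lets us take all null laws in the proof equal to $\bar G$. The bound then applies to every test that has level $\alpha$ for iid data. Since $\bar G$ is a mixture of shifts of $G$, it also holds within the regression model with iid errors $G$ throughout.

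*Remark 3:* The pilot must be independent of the test observations. Normalized spacings are dependent under a general null law, so our theorems do not cover the density and hazard rate problems.

## APPENDIX: PROOFS

Write $\|\phi\|_P$ for the $L^2(P)$ norm. We use $h^2\le\mathrm{KL}$, the joint convexity of both divergences, and

$$\|\phi\|_P\le\|\phi\|_Q+\|\phi\|_\infty h(P,Q),\qquad\Big|\int\phi\,d(P-Q)\Big|\le h(P,Q)(\|\phi\|_P+\|\phi\|_Q).\tag{A.1}$$

Constants may change from line to line, and $c_A$ depends only on $A$.

### A.1 PROOFS OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* With the nondecreasing functions $T_k=\sum_{j>k}\pi_ju_j$, summation by parts gives

$$\sum_k\pi_k\int u_k\,dQ_k=1+\sum_{k<K}\int T_k\,d(Q_{k+1}-Q_k)\le1.$$

Since $\int\log u_k\,dP_k\le\mathrm{KL}(P_k\|Q_k)+\int u_k\,dQ_k-1$, it follows that $L\le J$.

For the converse, we first check that $J$ is unchanged if the $Q_k$ may be laws on $[-\infty,\infty]$. Clip such laws to $[-r,r]$ and mix them with $\sum_k\pi_kP_k$, giving the latter weight $\eta$. The order is preserved. The density of $P_k$ grows by at most a factor $1/(1-\eta)$ on $(-r,r)$ and is at most $1/(\eta\pi_k)$ everywhere. Now let $r\to\infty$ and then $\eta\to0$.

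Ordered tuples of laws on $[-\infty,\infty]$ form a convex, weakly compact set. Also $\mathrm{KL}(P\|Q)=\sup_g\{\int g\,dP+1-\int e^g\,dQ\}$, the supremum being over continuous $g$. By the minimax theorem of Sion (1958), the infimum over a compact convex set and the supremum over a convex set commute for a continuous convex-concave function. Hence

$$J=\sup_g\Big\{\sum_k\pi_k\int g_k\,dP_k+1-\Gamma\Big\},\qquad\Gamma:=\max_{y_1\ge\dots\ge y_K}\sum_k\pi_ke^{g_k(y_k)}.$$

Here quantile coupling has reduced the maximum over ordered laws to one over ordered points. Given $g$, put $F_0=0$, $F_K=1$, and

$$F_k(y)=\Gamma^{-1}\max_{y_1\ge\dots\ge y_k\ge y}\ \sum_{j\le k}\pi_je^{g_j(y_j)},\qquad0<k<K.$$

Each $F_k$ is nonincreasing, and $F_k-F_{k-1}\ge\pi_ke^{g_k}/\Gamma$. So $u_k=(F_k-F_{k-1})/\pi_k$ is a monotone score with $L\ge\sum_k\pi_k\int g_k\,dP_k-\log\Gamma$. Finally, $-\log\Gamma\ge1-\Gamma$. ∎

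For $K=2$, the function $u_1$ is nonincreasing and $u_2$ is nondecreasing. Thus $L$ and $J$ do not decrease when $P_1$ is made stochastically smaller or $P_2$ larger.

*Proof of Theorem 1.* In a null window the average laws $Q_k$ of the classes are ordered. Condition on the pilot. By the inequality of arithmetic and geometric means and Lemma 1,

$$\mathbb E\,e^{S_j}\le\Big(\sum_k\pi_k\int\hat u_k\,dQ_k\Big)^N\le1.$$

There are at most $n/b$ windows for each pair $(b,M)$. Markov's inequality and summation over windows, designs, $j$, $M$, and $l$ give (1.1). ∎

### A.2 THE ACCURACY OF THE SIMULATION

Let $Z_1,\dots,Z_b$ be independent, with average law $H$ and empirical law $\hat H$. For shifts $s_1,\dots,s_K$ write

$$L=L(u;H_{s_1},\dots,H_{s_K}),\qquad\hat L=L(u;\hat H_{s_1},\dots,\hat H_{s_K}).$$

Let $D=\max_{j,k}h^2(H_{s_j},H_{s_k})$ if $K>2$, and $D=J(H_{s_1},H_{s_2})$ if $K=2$.

**Lemma 2.** *Fix weights $\pi_k\ge1/M$. There is $C=C(M)$ such that, with probability at least $1-1/M$,*

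$$|\hat L-L|\le(|L|+D)/M+C/b\tag{A.2}$$

*for all shifts and all $u\in\mathcal U$. Moreover, $\sum_k\pi_k\int\log^2u_k\,dH_{s_k}\le C(|L|+D)$.*

*Proof.* Let $\gamma\in(0,1)$. Below, $c$ depends only on $M$, while $C$ depends on $M$ and $\gamma$.

*Step 1: Intervals.* We claim that with probability at least $1-1/M$, every interval $E$ contained in a half-line $U$ satisfies

$$|\hat H(E)-H(E)|\le\gamma H(E)+C(1+bH(U))^{1/3}/b.\tag{A.3}$$

By the randomized probability integral transform we may take $H$ uniform on $[0,1]$. Consider an interval of length $j/b$ with endpoints on the grid of multiples of $1/b$. Its count is a sum of independent Bernoulli variables with total mean $j$. By Bernstein's inequality, it deviates from $j$ by more than $\gamma j+x$ with probability at most $2e^{-\gamma x/3}$.

At most $2k$ grid intervals end at $k/b$ or start at $1-k/b$. For these take $x=Ck^{1/3}$. The total failure probability is at most $\sum_k4k\exp(-\gamma Ck^{1/3}/3)$, which is below $1/M$ for large $C$. Inner and outer approximation by grid intervals gives (A.3). In particular, every half-line satisfies

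$$|\hat H(U)-H(U)|\le2\gamma H(U)+C/b.\tag{A.4}$$

*Step 2: The linear part.* Put $v_k=u_k-1$, $\rho(x)=x-\log(1+x)$, and $W_k=\sum_{j>k}\pi_jv_j$. The $W_k$ are nondecreasing, $|W_k|\le1$, $W_0=W_K=0$, and $\pi_kv_k=W_{k-1}-W_k$. Hence $L=\sum_{k<K}a_k-B$, where

$$a_k=\int W_k\,d(H_{s_{k+1}}-H_{s_k}),\qquad B=\sum_k\pi_k\int\rho(v_k)\,dH_{s_k}.$$

Define $\hat a_k$ and $\hat B$ in the same way from $\hat H$, and let $V=\sum_k\int(W_{k-1}^2+W_k^2)\,dH_{s_k}$.

Let $s'\le s''$ be the shifts $s_k,s_{k+1}$ in increasing order. Up to a sign that is the same for $\hat a_k$, the term $a_k$ equals $\int_{-1}^1H(E_x)\,dx$, where $E_x$ is the interval $\{z:W_k(z+s')\le x<W_k(z+s'')\}$. For $x>0$ it lies in the half-line $\{W_k(z+s'')>x\}$, and for $x<0$ in the half-line $\{W_k(z+s')\le x\}$. These have mass at most $V/x^2$. Therefore

$$|\hat a_k-a_k|\le\gamma|a_k|+\frac Cb\int_{-1}^1\Big(1+\frac{bV}{x^2}\Big)^{1/3}dx\le\gamma|a_k|+\gamma V+C/b.$$

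The last step uses Young's inequality and the integrability of $|x|^{-2/3}$. With the usual exponent $1/2$ in (A.3), this integral would diverge.

*Step 3: The remainder.* Fix $k$ and a median $y_0$ of $H_{s_k}$, and put

$$\Psi(y)=\sum_{j\in\{k-1,k\}}\big(|W_j(y_0)|+|W_j(y)-W_j(y_0)|\big).$$

Monotonicity gives $W_j(y_0)^2\le2\int W_j^2\,dH_{s_k}$, so $\int\Psi^2\,dH_{s_k}\le cV$. We have $|v_k|\le M\Psi$, and $|\rho'(x)|\le M|x|$ for $x\ge1/M-1$. If $y$ lies between $y_0$ and $y'$, it follows that

$$|\rho(v_k(y'))-\rho(v_k(y))|\le M^3(\Psi(y')^2-\Psi(y)^2).$$

Thus both functions $M^3\Psi^2\pm\rho(v_k)$ are nonnegative, bounded by $c$, and nondecreasing as one moves away from $y_0$. Their upper level sets are unions of at most two disjoint half-lines. Integrating (A.4) over the levels gives $|\hat B-B|\le c\gamma V+C/b$. Together with Step 2,

$$|\hat L-L|\le c\gamma\Big(\sum_k|a_k|+V\Big)+C/b.\tag{A.5}$$

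*Step 4: Bounding the right side.* We show that $\sum_k|a_k|+V+B\le c(|L|+D)$. Note that $v_k^2\le c\rho(v_k)$.

For $K>2$, (A.1) gives $V\le c(B+D)$ and $|a_k|\le2\sqrt{DV}$. Hence $\sum_k|a_k|\le B/2+cD$. Since $B=\sum_ka_k-L$, the claim follows.

For $K=2$ we have $W_1=\pi_2v_2=-\pi_1v_1$, so $V\le cB$. Strict convexity and the quadratic behavior of $\rho$ at zero give $\rho(x/2)\le(1/2-1/c)\rho(x)$ on $[1/M-1,M]$. Lemma 1, applied to the monotone score $1+v/2$, yields $D\ge L/2+B/c$. Since $|a_1|\le|L|+B$, the claim follows again.

Choosing $\gamma$ small in (A.5) proves (A.2). The last assertion follows from $\log^2u_k\le c\rho(v_k)$. ∎

### A.3 TWO APPROXIMATION LEMMAS

**Lemma 3.** *Suppose $h^2(G,G_{s\Theta})\le d\,s^{1/A}$ for $0<s\le1$. Let $T$ take finitely many values in an interval of length $s\Theta\le\Theta$, and let $Y$ have conditional law $G_T$ and marginal law $P_Y$. Put $\iota=(dG_T/dP_Y)(Y)$. Then $\mathbb E\log\iota+\mathbb E\log^2\iota\le c_A\,d\,s^{1/A}$.*

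*Proof.* Let $\bar P=pP+qQ$ with $p+q=1$, and put $x=dP/d\bar P\le1/p$. Both $x\log x-x+1$ and $x\log^2x$ are at most $c(1+\log^2p)(\sqrt x-1)^2$, with $c$ absolute. Since $p(1+\log^2p)$ is bounded,

$$p\int(\log x+\log^2x)\,dP\le c\,h^2(P,\bar P)\le c\,h^2(P,Q).$$

The same holds for $Q$.

Now bisect the interval repeatedly until the values of $T$ are separated. Then $\log\iota$ is a sum over generations $j\ge0$ of log-likelihood ratios between the law of $Y$ given a half and its law given the parent interval. The laws given the two halves have squared Hellinger distance at most $d(2^{-j}s)^{1/A}$. By the display, the first and second moments of the $j$th term are at most $c$ times this number. Sum over $j$, using Minkowski's inequality for the second moment. ∎

For $\mathbf P=(P_1,\dots,P_M)$ with average $\bar P$, put $\mathrm{MI}(\mathbf P)=M^{-1}\sum_k\mathrm{KL}(P_k\|\bar P)$. Note that $J(\mathbf P)\le\mathrm{MI}(\mathbf P)$.

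**Lemma 4.** *Let $K=M$ with equal weights, let $u\in\mathcal U$ satisfy $L(u;\mathbf P)\ge0$, and put $e=M^{-1}\sum_kh^2(P_k,P'_k)$. Then, with $c$ absolute,*

$$|L(u;\mathbf P')-L(u;\mathbf P)|\le c\log M\sqrt{e(\mathrm{MI}(\mathbf P)+e)},$$

$$M^{-1}\sum_k\int\log^2u_k\,dP'_k\le c\log^2M\,(\mathrm{MI}(\mathbf P)+e).$$

*Proof.* Regard $\mathbf P$ and $\mathbf P'$ as joint laws of a uniform class and a response, and let $\mathbf Q$ be the product of the marginals of $\mathbf P$. Then $u\mathbf Q$ is a probability measure, and

$$\mathrm{KL}(\mathbf P\|u\mathbf Q)=\mathrm{MI}(\mathbf P)-L(u;\mathbf P)\le\mathrm{MI}(\mathbf P)=\mathrm{KL}(\mathbf P\|\mathbf Q).$$

Hence $\|\sqrt u-1\|_{\mathbf Q}=h(\mathbf Q,u\mathbf Q)\le2\sqrt{\mathrm{MI}(\mathbf P)}$. On $[1/M,M]$ we have both $|\log u|\le\log M$ and $|\log u|\le c\log M\,|\sqrt u-1|$. Now apply (A.1) to $\phi=\log u$, passing from $\mathbf Q$ to $\mathbf P$ and then to $\mathbf P'$. ∎

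### A.4 PROOFS OF THEOREM 2(a) AND PROPOSITION 1

Fix a large integer $M_0=M_0(A,\epsilon)$. By enlarging $C$ we may assume that $\mathcal J$ is as large as we like in terms of $M_0$. Since $\mathcal J\le m\log m$, the same then holds for $m$.

Choose $b$ with $b\le m/M_0^2<2b$, and let $M$ be the largest integer with $M(M+1)b\le m$. Then $M_0-1\le M\le2M_0$, and $I$ contains a window whose test parts hold at least $(1-4/M)m$ observations. We write $\omega$ for nonnegative quantities bounded by $c_AM^{-1/(2A)}\log M$.

It suffices to show that, with probability at least $1-2/M$, some statistic of this window satisfies

$$S_j\ge(1-\omega)\mathcal J,\qquad\mu_j\le\mathcal J.\tag{A.6}$$

Indeed, its critical value (4.1) is at most $\mathcal J/(1+\epsilon)+4\log(1+\mathcal J)+C(M_0)$. This is less than $(1-\omega)\mathcal J$ if first $M_0$ and then $\mathcal J$ are large.

In both cases below we condition on a pilot for which (A.2) holds, and $H$ denotes its average law.

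**Tame features.** Put $i_0=\mathcal J/m$ and $\tau_0=\Theta/M$. Use the pilot of a cell on which $f$ oscillates by at most $\tau_0$, and let $f^*$ be a value of $f$ on that cell. Let $o_k$ be the result of rounding $(f_i-f^*)/\tau_0$ toward zero, where $i$ is the first index of cell $k$. The offsets lie in an interval of length at most $M$ that contains zero.

Extend $f$ to $(0,m]$ by $f(x)=f_{\lceil x\rceil}$, and cut $(0,m]$ into $M$ equal pieces. We compare three tuples of laws:

* $P^{\rm piece}_k$ is the average of $G_{f(x)}$ over the $k$th piece.
* $P^{\rm test}_k$ is the average law on the test part of cell $k$.
* $P^\tau_k=H_{\tau o_k}$.

Let $\Theta_k$ be the oscillation of $f$ on the smallest interval containing the $k$th piece and the $k$th cell. These intervals have bounded overlap, so $\sum_k\Theta_k\le c\Theta$.

Call $\tau$ *good* if $(1-1/M)\tau_0\le\tau\le\tau_0$. For good $\tau$, each shift of $G$ in the mixture $P^\tau_k$ is within $\Theta_k+3\tau_0$ of each shift in $P_k^{\rm piece}$ or $P_k^{\rm test}$. By the triangle inequality, (2.2) extends to $s\le2$ with an extra factor 4. Jensen's inequality therefore gives

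$$M^{-1}\sum_k\{h^2(P^\tau_k,P_k^{\rm piece})+h^2(P^\tau_k,P_k^{\rm test})\}\le c_AM^{-1/A}i_0.\tag{A.7}$$

Since $h(H,H_t)\le h(G,G_t)$, Lemma 3 applies to $H$ as well as to $G$. For all $\tau\le\tau_0$ we obtain

$$\mathrm{MI}(\mathbf P^{\rm piece})\le c_Ai_0,\qquad\mathrm{MI}(\mathbf P^\tau)\le c_A(\tau/\tau_0)^{1/A}i_0,\qquad D\le Ai_0.\tag{A.8}$$

*A good score exists.* By Lemma 1 there is a monotone score $(u_1,\dots,u_m)$ for the feature with value at least $(1-1/M)i_0$. Let $\bar u_k$ be the average of $u_{\lceil x\rceil}$ over the $k$th piece. Then $\bar u$ is a monotone score.

For fixed $y$, the ratio $u_{\lceil x\rceil}(y)/\bar u_k(y)$ is a probability density in $x$ with respect to the uniform law on the piece. By Gibbs' inequality, its expected logarithm is at most the mutual information between position and response within the piece. By Lemma 3, this is at most $c_A(\Theta_k/\Theta)^{1/A}i_0$. Averaging over $k$ gives $L(\bar u;\mathbf P^{\rm piece})\ge(1-\omega)i_0$.

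By concavity of the logarithm, the same bound holds for $u'=(1-1/M)\bar u+1/M\in\mathcal U$. Lemma 4, (A.7), and (A.8) now give $L(u';\mathbf P^\tau)\ge(1-\omega)i_0$ for all good $\tau$.

*The procedure tries a good $\tau$.* For large $\mathcal J$ the term $C/b$ in (A.2) is at most $i_0/M$. Hence

$$\hat J(\tau)\ge(1-\omega)i_0\ \text{ for good }\tau,\qquad\hat J(\tau)\le\{c_A(\tau/\tau_0)^{1/A}+\omega\}i_0\ \text{ for }\tau\le\tau_0.$$

Choose $j$ with $i_0/4\le\mu_j/N\le i_0/2$. Then $\tau_0/c_A\le\tau_j\le\tau_0$. Since $M\ge c_A$, some multiplier $r$ makes $\tau=r\tau_j$ good. This choice depends only on the pilot.

*The fitted score works.* By (A.2), the fitted score satisfies $L(\hat u;\mathbf P^\tau)\ge(1-\omega)i_0$. Apply Lemma 4 once more, now with $\mathbf P'=\mathbf P^{\rm test}$. It shows that $S_j$ has conditional mean at least $(1-\omega)\mathcal J$ and conditional variance at most $C(A,M_0)\mathcal J$. Chebyshev's inequality gives (A.6).

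**Jumps.** We prove Proposition 1, which includes balanced jumps. Here $\mathcal J$ denotes the information in the jump of height $\theta$. By convexity,

$$\mathcal J=\inf_{Q_1\succeq Q_2}\{m_1\mathrm{KL}(G\|Q_1)+m_2\mathrm{KL}(G_\theta\|Q_2)\}.$$

Let $k_1$ be the last cell of the window within the first $m_1$ indices, and $k_2$ the first cell within the last $m_2$ indices. The two classes contain at least $(1-\omega)m_1$ and $(1-\omega)m_2$ observations. With the class proportions as weights, it follows that $NJ(G,G_\theta)\ge(1-\omega)\mathcal J$.

Let $\Delta_1,\Delta_2$ be the oscillations of $f$ on cells $k_1,k_2$. By reflection we may assume $\Delta_1\le\Delta_2$. Use the pilot of cell $k_1$, let $f^*$ be the largest value of $f$ on that cell, and put $\tau^*=\theta+\Delta_2$. Since $f$ is nondecreasing,

$$P_i\preceq H\preceq G_{f^*}\ \text{ for }i\text{ in class 1},\qquad G_{f^*+\theta}\preceq H_{\tau^*}\preceq P_i\ \text{ for }i\text{ in class 2}.\tag{A.9}$$

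Write $J(\tau)=J(H,H_\tau)$. Then $NJ(\tau^*)\ge(1-\omega)\mathcal J$. Lemma 1 and (A.2) give

$$\hat J(\tau)\ge(1-3/M)J(\tau)-C/b\qquad\text{for all }\tau.$$

So some target $\mu_j\in[(1-\omega)\mathcal J,\mathcal J]$ is reached at $\tau^*$. Its fitted score $\hat u$ maximizes $\hat L_\tau$ for some $0<\tau\le\tau^*$ with $\mu:=N\hat J(\tau)\ge\mu_j$. The last display gives $NJ(\tau)\le2\mu$. By Lemma 2, if the two classes had laws $H$ and $H_\tau$, then $S_j$ would have mean at least $(1-\omega)\mu$ and variance at most $C(M_0)\mu$. By (A.9) and the monotonicity of $\hat u_1$ and $\hat u_2$, the actual $S_j$ is stochastically at least as large. Chebyshev's inequality gives (A.6). ∎

### A.5 PROOF OF THEOREM 2(b)

We first find $Q'_1\succeq\dots\succeq Q'_m$ such that, with $\ell_i=dG_{f_i}/dQ'_i$, the sum $\Lambda=\sum_i\log\ell_i(Y_i)$ satisfies

$$\mathbb E\Lambda\le(1+\epsilon/2)(\mathcal J+1),\qquad\operatorname{Var}\Lambda\le C'(\mathcal J+1)\tag{A.10}$$

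under the feature, where $C'=C'(A,\epsilon)$. Start from ordered laws $Q_i$ with total divergence at most $\mathcal J+1$, and let $\eta=\eta(A,\epsilon)$ be small. We use that $x\log^2x$ is at most a constant times $x\log x-x+1$ on any bounded range.

For a tame feature put $Q'_i=(1-\eta)Q_i+\eta\bar G$, where $\bar G=m^{-1}\sum_iG_{f_i}$. Convexity and Lemma 3 give $\mathbb E\Lambda\le\mathcal J+1+\eta c_A\mathcal J$. The events $\{\ell_i\le\eta^{-2}\}$ contribute at most $C'\mathbb E\Lambda$ to $\sum_i\mathbb E\log^2\ell_i$. On their complements $\log\ell_i\le2\log(dG_{f_i}/d\bar G)$, so Lemma 3 bounds the rest by $c_A\mathcal J$.

For a jump, let $P_1,P_2$ be the two laws and $\pi_k=m_k/m$. By convexity we need only two null laws $Q_1\succeq Q_2$. Put

$$E_k=\{dP_k/dQ_k>e^{1+1/\eta}\},\qquad\nu=\sum_k\pi_kP_k(\cdot\cap E_k).$$

Since $x\log x-x+1\ge x/\eta$ for $x>e^{1+1/\eta}$, the total mass $w$ of $\nu$ is at most $\eta(\mathcal J+1)/m$. As $\mathcal J\le m\log2$, we may assume $w\le1/2$. The laws $Q'_k=(1-w)Q_k+\nu$ are ordered. Their likelihood ratios are at most $\max(A,2e^{1+1/\eta})$, and $\mathbb E\Lambda\le\mathcal J+1+2mw$. This proves (A.10) in both cases.

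The rest is a truncated likelihood ratio argument of the type used by Dümbgen and Spokoiny (2001). Take $n_0=\lfloor n/m\rfloor$ disjoint intervals of length $m$. Under $\mathbb P_0$ each carries the laws $Q'_1,\dots,Q'_m$, and any leftover observations have law $Q'_m$. Under $\mathbb P_j$ the feature replaces the laws on the $j$th interval. Let $\Lambda_j$ be the corresponding log-likelihood ratio.

Let $E$ be the event that a subinterval of one of these intervals is reported, so that $\mathbb P_0(E)\le\alpha$. Under $\mathbb P_0$, the variable $n_0^{-1}\sum_je^{\Lambda_j}1\{\Lambda_j\le x\}$ has mean at most 1 and variance at most $e^x/n_0$. By the Cauchy–Schwarz inequality,

$$n_0^{-1}\sum_j\mathbb P_j(E)\le\mathbb P(\Lambda>x)+\alpha+\sqrt{\alpha e^x/n_0}.$$

Take $x=\log(n_0/\alpha)+2\log(\epsilon/2)$, which makes the last term $\epsilon/2$. The hypothesis gives $\lambda\ge(1+\epsilon)\mathcal J+C$, so $x-\mathbb E\Lambda\ge(\epsilon\mathcal J+C)/2$ for large $C$. By (A.10) and Chebyshev's inequality, $\mathbb P(\Lambda>x)\le\epsilon/2$ for large $C$. Hence $\mathbb P_j(E)\le\alpha+\epsilon$ for some $j$. ∎

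### A.6 PROOF OF PROPOSITION 2

Put $\theta=\Theta/R$, and keep $\lceil m/R\rceil$ indices from each of the two sets. Convexity, the monotonicity of $J$ for $K=2$, and the triangle inequality give

$$\mathcal J\ge(2m/R)\,J(G,G_\theta),\qquad h^2(G,G_{s\Theta})\le R^2h^2(G,G_{s\theta}).\tag{A.11}$$

(i) By (5.1), $J(G,G_\theta)\ge h^2(G,G_\theta)/4$. The assumption on $\mathcal J$ therefore implies $h^2(G,G_\theta)\le1$. Marginals of log-concave functions are log-concave (Prékopa 1973), so the affinity $\beta(t)=1-h^2(G,G_t)/2$ is log-concave. As $\beta(0)=1$ and $\beta(\theta)\ge1/2$,

$$h^2(G,G_{s\theta})\le-2s\log\beta(\theta)\le2s\,h^2(G,G_\theta)\le8s\,J(G,G_\theta).$$

Now (A.11) gives (2.2) with $A=4R^3$.

(ii) Finite Fisher information gives $h^2(G,G_t)\le Ct^2$. Let $d=\sup_yG((y-\theta,y])$, which is at least $c\theta$ for $\theta\le1$. If $Q_1\succeq Q_2$, then the total variation distances from $G$ to $Q_1$ and from $G_\theta$ to $Q_2$ sum to at least $d$. Pinsker's inequality gives $J(G,G_\theta)\ge d^2/2$. Apply (A.11).

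(iii) Let $g$ be the density. Then $h^2(G,G_t)\le\int|g(y)-g(y-t)|\,dy\le Ct^a$, because on each monotone piece the integral telescopes to masses of intervals of length $t$. By reflection, let the endpoint be the lower one, $y_0$. Take $(u_1,u_2)=(2,0)$ below $y_0+\theta$ and $(1,1)$ elsewhere. This score shows that $J(G,G_\theta)\ge(c_1/2)\theta^a\log2$. Apply (A.11). ∎

### A.7 PROOF OF THEOREM 3

(a) Put $k=\lceil\log n\rceil$, $q=\lceil n^{1/4}\rceil$, and $f_i=i/n^3$. For $z_1,\dots,z_q\in[2,3]$ let

$$G=(1-k/n)\,U[0,1]+(k/n)\,q^{-1}\sum_j\delta_{z_j}.$$

Draw the $z_j$ independently from $U[2,3]$. The probability that some atom is sampled twice is at most $k^2/q$. The marginal law of the data is therefore within total variation distance $k^2/q+1/n$ of an iid sample from $(1-k/n)U[0,1]+(k/n)U[2,3]$. So for some choice of the $z_j$, the given procedure reports something with probability at most $\alpha+o(1)$.

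For known $z_j$, let $T_1$ count the $i\le n/2$ with $Y_i\ge2$, and let $T_2$ count the $i>n/2$ with $Y_i-f_i\in\{z_1,\dots,z_q\}$. Report $I$ if $T_1\le k$ and $T_2\ge1$. Under the feature, this happens with probability tending to one.

Now let $Q_1\succeq\dots\succeq Q_n$, and couple these laws by variables $X_1\ge\dots\ge X_n$. For fixed $j$, the events $\{X_i=z_j+f_i\}$ with $i>n/2$ are disjoint, and each implies $X_{n/2}\ge2$. Expectations depend only on the marginal laws, so under this null hypothesis

$$\mathbb ET_2\le q\,Q_{n/2}([2,\infty))\le(2q/n)\,\mathbb ET_1.$$

If $\mathbb ET_1\le\sqrt n$, then $\mathbb P(T_2\ge1)\le4n^{-1/4}$. Otherwise Chebyshev's inequality gives $\mathbb P(T_1\le k)\le4/\sqrt n$. So the test has level $4n^{-1/4}$. Applying the data processing inequality to its decision yields $\mathcal J\ge(1/4-o(1))\log n$.

(b) Let $\gamma\in(0,1)$. For $1\le k\le K$ put $p_k=\gamma^k$ and $a_k=\sqrt{(1-p_k)/p_k}$. Let $G^{(k)}$ have density proportional to $e^{-a_ky}$ for $y>0$ and to $e^{y/a_k}$ for $y\le0$. It is log-concave, and its location score on the quantile scale is

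$$\psi_k(x)=(1\{x>1-p_k\}-p_k)/\sqrt{p_k(1-p_k)}.$$

These functions have norm one in $L^2[0,1]$ and pairwise inner products at most $\sqrt\gamma$. Let $f$ jump from $-t/\sqrt n$ to $t/\sqrt n$. The bound $J\ge h^2/4$ from A.6 gives $\mathcal J\ge(1-o(1))t^2/4$, which exceeds $B$ for a suitable fixed $t$.

Applying the distribution function of $G^{(k)}$ to the data preserves the ranks. Let $L_k$ be the density of the transformed data on $[0,1]^n$. The log-density of $G^{(k)}$ is Lipschitz, so by bounded convergence each factor of $L_k$ equals $1\pm t\psi_k/\sqrt n+o(n^{-1/2})$ in $L^2$. Each factor integrates to one, and hence $\int L_kL_{k'}\to\exp(t^2\langle\psi_k,\psi_{k'}\rangle)$.

Under the uniform law, the variance of $K^{-1}\sum_kL_k$ is therefore at most $e^{t^2}/K+e^{t^2\sqrt\gamma}-1+o(1)$. This is below $\epsilon^2$ if $K$ is large, $\gamma$ is small, and $n$ is large. The average power over $k$ is then at most $\alpha+\epsilon$. ∎
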